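# Exact minimax error of pointwise classification with block-missing multi-modality data

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are collected from several modalities, whole modalities are often missing from part of the training set. For such data, Yu and Hou proposed the integrative nearest neighbor (INN) classifier and gave a sufficient condition for it to agree with the Bayes classifier at a test point. We show that their technical assumption is incompatible with their sample size condition, and we replace the two by a single condition. We then determine what any classifier can achieve. For a product feature space, we introduce a chained distance that passes information through intersections of missing patterns. It yields the exact minimax probability of disagreeing with the Bayes classifier, for all sample sizes and all distributions of the observed features. INN with the chained distance attains the optimal sample size, including the leading constant for small margins and error levels. INN with the original distance can need polynomially more samples, however it is tuned. We also find the sharp constant for independent modalities that are missing completely at random. These extra assumptions reduce the smallest detectable margin by a factor of at most two, and this factor is attained. Minimax rates for the excess risk follow, without logarithmic factors.

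**Keywords:** Block-missing, classification, minimax optimality, multi-modality data, nearest neighbor

## 1 Introduction

Classifiers in biomedical studies are often trained on features from several modalities, such as imaging, fluid biomarkers and omics assays. An expensive or invasive modality is skipped for many subjects, so the training data are missing in blocks. A basic question is how much the incomplete samples can contribute to the prediction for a new, fully observed subject.

Yu and Hou [1] addressed this question with the integrative nearest neighbor (INN) classifier, an extension of the $k^*$-nearest neighbor rule of Anava and Levy [2]. They work under a generalized Lipschitz condition in which each missing pattern has its own bias allowance. Their main theorem concerns a test point where the regression function is at least $\epsilon$ away from $1/2$. It states that INN agrees with the Bayes classifier there with probability $1-\delta$, provided that an effective number of neighbors is at least $10\log(4/\delta)$ and a technical assumption on the neighbor distances holds. No lower bound is given.

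For complete data, pointwise guarantees for nearest neighbor rules were obtained by Chaudhuri and Dasgupta [3], Chen and Shah [4] and Balsubramani et al. [5]. Weights that minimize a worst-case error bound go back to Sacks and Ylvisaker [6] and Donoho [7]. Goldenshluger et al. [8] obtain nearly optimal tests of convex hypotheses as solutions of convex programs. Ishihara et al. [9] study finite-sample optimal shrinkage estimators of a Lipschitz function from binary outcomes.

For missing data, the closest minimax theory is that of Sell et al. [10]. They assume that certain terms in the ANOVA decomposition of the regression function vanish, and they find the rate of the excess risk up to logarithmic factors. Ma et al. [11] and Yu et al. [12] study prediction when the test point is itself incomplete. Work on transfer learning [13, 14] treats biased auxiliary samples in which all features are observed. To our knowledge, neither the optimal rate nor the optimal constant is known for the model of [1].

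In this paper, we determine both. Our results are as follows.

1. The hypotheses of the main theorem of [1] cannot all hold (Proposition 1). We prove its conclusion without the technical assumption, under a different sample size condition (Theorem 1).
2. The constraints attached to different missing patterns interact. On a product feature space, a chained distance captures this interaction completely and gives the exact finite-sample minimax error (Theorem 2). In particular, the constant in Theorem 1 is sharp.
3. For independent modalities missing completely at random, a second explicit quantity gives the sharp constant (Theorem 3). The critical margins in the two settings differ asymptotically by a factor between one and two (Corollary 1).
4. The original distance can lose a polynomial factor in the sample size (Proposition 3), while the chained distance also gives the minimax rate of the excess risk (Theorem 4).

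Several tools are classical. We use a least favorable pair in the sense of Huber and Strassen [15]. The optimal test for such a pair is the weighted vote of Nitzan and Paroush [16], and we bound its error as in [17, 18]. The new ingredients are the chained distance and the least favorable block-missing models.

Section 2 gives the setting and the method, and Section 3 states the main results. Section 4 contains examples and rates, and Section 5 concludes. All proofs are in the Appendix. For a vector $\mathbf v$ and an index set $A$, we write $\mathbf v_A$ for the sub-vector and $\|\mathbf v\|_A$ for its Euclidean norm, with $\|\mathbf v\|_\emptyset=0$. The expression $\|\mathbf z-\mathbf x\|_A$ requires only that both vectors have the coordinates in $A$. We write $u_+=\max(u,0)$ and $[M]=\{1,\dots,M\}$, and $\mathcal I_{\{\cdot\}}$ is the indicator function.

## 2 Statistical setting and methodology

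### 2.1 Statistical setting

The feature vector $X$ takes values in a Borel set $\Omega\subseteq\mathbb R^p$ and consists of $K$ modalities. The label is $y\in\{0,1\}$, and $\boldsymbol\gamma\in\{0,1\}^K$ records which modalities are observed. Let $\eta(\mathbf x)=\mathbb P(y=1\mid X=\mathbf x)$. The Bayes classifier is $\Phi^*(\mathbf x)=\mathcal I_{\{\eta(\mathbf x)\ge1/2\}}$. We fix a test point $\mathbf x_0\in\Omega$ and call $\mu=|\eta(\mathbf x_0)-1/2|$ its margin.

The training set consists of $n$ independent copies of $(X,y,\boldsymbol\gamma)$. As in [1], all probabilities concerning the training set are conditional on the matrix $\boldsymbol\Gamma$ of missingness indicators. Suppose that $M$ patterns appear. Pattern $m$ has $n_m\ge1$ samples, and $\mathcal S_m$ is the index set of its observed features. Sample $i$ has pattern $m(i)$, observed features $\mathbf z_i$ and label $y_i$. Let $Q_m$ be the law of $X_{\mathcal S_m}$ given pattern $m$, and put

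$$g_m(\mathbf z)=\mathbb P(y=1\mid X_{\mathcal S_m}=\mathbf z,\ \text{pattern } m).$$

Versions of $\eta$ and $g_m$ are fixed as part of the model. Given $L>0$ and $\tau_1,\dots,\tau_M\ge0$, we use the following assumptions.

**B1.** For all $\mathbf x,\mathbf x'\in\Omega$ and $m\in[M]$,

$$|g_m(\mathbf x_{\mathcal S_m})-\eta(\mathbf x')|\le\tau_m+L\|\mathbf x-\mathbf x'\|_{\mathcal S_m}.$$

**B2.** The set $\Omega=\Omega_1\times\dots\times\Omega_K$ is a product over the modalities, and $g_m(\mathbf z)$ lies between the infimum and the supremum of $\eta$ on $\{\mathbf x\in\Omega:\mathbf x_{\mathcal S_m}=\mathbf z\}$.

Assumption A1 of [1] is B1 with $g_m$ replaced by $\eta_m(\mathbf z)=\mathbb P(y=1\mid X_{\mathcal S_m}=\mathbf z)$. The proof in [1] centers the labels at $\eta_m$, so it implicitly takes $g_m=\eta_m$. In that case A1 and B1 coincide.

In general, a condition on $g_m$ is needed. Suppose that $X$ is independent of $y$, and that the second modality is missing exactly when $y=1$. Then A1 holds with $\tau_m=0$, but the data have the same law given $\boldsymbol\Gamma$ for $\eta\equiv0.4$ and for $\eta\equiv0.6$.

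Assumption B2 allows arbitrary dependence between the modalities. Its second part holds whenever $g_m$ is an average of $\eta$ over the missing features. This is so if $g_m=\eta_m$. It is also so if $y$ and $\boldsymbol\gamma$ are independent given $X$, even when the missingness depends on unobserved features.

### 2.2 Method

INN measures the distance from $\mathbf x_0$ to a sample with pattern $m$ by

$$\beta_m(\mathbf z)=\tau_m+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_m}.$$

This uses only the $m$th constraint in B1. The $j$th constraint, however, shows that changing the features outside $\mathcal S_j$ moves $\eta$ by at most $2\tau_j$. Those features may therefore be ignored in every sample at a cost of $2\tau_j$, and this step can be repeated.

For $J\subseteq[M]$, put $\mathcal S_J=\bigcap_{j\in J}\mathcal S_j$ and $\tau_J=\sum_{j\in J}\tau_j$, with $\mathcal S_\emptyset=[p]$ and $\tau_\emptyset=0$. We define the *chained distance*

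$$b_m(\mathbf z)=\min_{J\ne\emptyset:\ \mathcal S_J\subseteq\mathcal S_m}\Big\{2\tau_J-\tau_m\mathcal I_{\{m\in J\}}+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_J}\Big\}.\tag{1}$$

The choice $J=\{m\}$ shows that $0\le b_m\le\beta_m$. There are at most $2^K$ distinct sets $\mathcal S_J$. The cheapest $J$ for each of them can be found by a shortest path computation that does not involve the test point.

> **Integrative nearest neighbor classifier with distance $d$**
>
> **Input:** the training data, $\mathbf x_0$, a parameter $t>0$, and $d=\beta$ or $d=b$.
>
> 1. Compute $d_i=d_{m(i)}(\mathbf z_i)$ for each $i$.
> 2. Find the unique $\lambda>0$ with $\sum_i(\lambda-d_i)_+^2=t^2$.
> 3. Set $\omega_i=(\lambda-d_i)_+\big/\sum_j(\lambda-d_j)_+$.
>
> **Output:** $\Phi_n(\mathbf x_0)=\mathcal I_{\{\sum_i\omega_iy_i\ge1/2\}}$.

These weights, due to Anava and Levy [2], minimize $t\|\boldsymbol\omega\|_2+\sum_i\omega_id_i$ over the simplex. Indeed,

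$$\lambda-\sum_i\omega_id_i\le\sum_i\omega_i(\lambda-d_i)_+\le t\|\boldsymbol\omega\|_2,$$

with equality only for the weights in step 3. Hence $d=\beta$ gives exactly the INN classifier of [1], with $t_0=t$. We call the version with $d=b$ *chained INN*.

## 3 Theoretical study

In this section, we first examine the theorem of [1]. We then give the new guarantee and prove that it is optimal. Throughout, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$.

Let $\beta_{(1)}\le\dots\le\beta_{(n)}$ be the ordered values of $\beta_{m(i)}(\mathbf z_i)$, and let $N(s)$ be the expected number of them that are at most $s$. Theorem 1 of [1] concludes that $\mathbb P(\Phi_n(\mathbf x_0)=\Phi^*(\mathbf x_0))\ge1-\delta$ when $\mu\ge\epsilon$. Besides A1 and conditional independence, it assumes that $N(\epsilon)\ge10\log(4/\delta)$ and that

$$\mathbb E\exp\Big(-\frac12\sum_{i<k}(\beta_{(k)}-\beta_{(i)})^2\Big)\le\frac{\delta^2}{16}\quad\text{for all integers } k\ge5\log(4/\delta).\tag{A3}$$

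**Proposition 1.** *If $N(\epsilon)\ge10\log(4/\delta)$, then (A3) fails. If (A3) is dropped and $\delta<1/2$, then the remaining hypotheses do not imply the conclusion, for any classifier.*

A different measure of the sample size is therefore needed. We use

$$V_d(\epsilon)=\sum_{m=1}^Mn_m\int\big(\epsilon-d_m(\mathbf z)\big)_+^2\,Q_m(\mathrm d\mathbf z),\qquad V(\epsilon)=V_b(\epsilon).$$

It is related to $N$ by $V(\epsilon)\ge V_\beta(\epsilon)=2\int_0^\epsilon(\epsilon-s)N(s)\,\mathrm ds$. The next proposition shows that the chained distance bounds the bias.

**Proposition 2.** *Under B1 and B2, $|g_m(\mathbf z)-\eta(\mathbf x_0)|\le b_m(\mathbf z)$ for all $m$ and $\mathbf z$.*

**Theorem 1.** *Assume B1 and take $d=\beta$, or assume B1 and B2 and take $d=b$. If $\mu\ge\epsilon$ and $V_d(\epsilon)\ge t^2$, then*

$$\mathbb P\big(\Phi_n(\mathbf x_0)\ne\Phi^*(\mathbf x_0)\big)\le\exp\Big(-\frac{2t^2\mu^2}{\epsilon^2}\Big)+\exp\Big(-\frac{(V_d(\epsilon)-t^2)^2}{2\epsilon^2V_d(\epsilon)}\Big).\tag{2}$$

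*In particular, with $t^2=\frac12\log(2/\delta)$, we have $\mathbb P(\Phi_n(\mathbf x_0)=\Phi^*(\mathbf x_0))\ge1-\delta$ whenever $\mu\ge\epsilon$ and*

$$V_d(\epsilon)\ge\tfrac12e^{2\epsilon}\log(2/\delta).\tag{3}$$

The classifier in Theorem 1 uses neither $\epsilon$ nor the laws $Q_m$, and these laws are arbitrary. For $d=\beta$, the set $\Omega$ is arbitrary as well.

To study optimality, fix a product set $\Omega$, the patterns, their sample sizes and the laws $Q_1,\dots,Q_M$. Define

$$R(\epsilon)=\inf_\Phi\ \sup\ \mathbb P\big(\Phi(\mathbf x_0)\ne\Phi^*(\mathbf x_0)\big).$$

The supremum is over all models that have these laws $Q_m$ and satisfy B1, B2 and $\mu\ge\epsilon$. The infimum is over all classifiers. They may be randomized and may depend on $\epsilon$, $L$, the $\tau_m$ and the $Q_m$. We need a nondegeneracy condition.

**B3.** If pattern $m$ is complete, then $\tau_m=0$. Each $\Omega_k$ contains a point at distance at least $\epsilon/L$ from the $k$th block of $\mathbf x_0$.

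The first part is the convention used in the numerical work of [1]. The second part holds for all $\mathbf x_0$ and $\epsilon$ if each $\Omega_k$ has diameter at least $1/L$. For $v\ge0$, write

$$\Lambda_\epsilon(v)=\frac12\exp\Big(-\frac{2v}{1-4\epsilon^2}-2\sqrt{\frac v{1-4\epsilon^2}}\Big).$$

**Theorem 2.** *Assume B3, and let $w_i=\operatorname{artanh}\big(2(\epsilon-b_{m(i)}(\mathbf z_i))_+\big)$. Consider the classifier that predicts $1$ if $\sum_iw_i(2y_i-1)$ is positive, predicts $0$ if it is negative, and tosses a fair coin otherwise. This classifier is exactly minimax, and*

$$R(\epsilon)=\frac12\,\mathbb E\Bigg[\frac{\exp\big(-|\sum_iw_i\xi_i|\big)}{\prod_i\cosh w_i}\Bigg],\tag{4}$$

*where the $\xi_i$ are independent uniform signs, independent of the features. Moreover,*

$$\Lambda_\epsilon\big(V(\epsilon)\big)\le R(\epsilon)\le\tfrac12e^{-2V(\epsilon)}.\tag{5}$$

By (5), no classifier can guarantee error at most $\delta<1/2$ unless

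$$V(\epsilon)\ge(1-4\epsilon^2)\big(\ell-\sqrt\ell\big),\qquad\ell=\tfrac12\log\frac1{2\delta}.$$

The ratio of this necessary threshold to the sufficient threshold (3) tends to one as $\epsilon,\delta\to0$. The convergence is uniform in the dimension, the patterns and the laws $Q_m$.

The least favorable models in Theorem 2 have a Lipschitz regression function, and their missingness is independent of the label given $X$. Their missingness does depend on the unobserved features. We therefore also treat a much more benign setting.

Suppose that $X$ has a fixed product law $P=P_1\otimes\dots\otimes P_K$, and that the data are missing completely at random (MCAR), meaning that $\boldsymbol\gamma$ is independent of $(X,y)$. Then $g_m=\eta_m$ is obtained by integrating out the missing modalities, and B1 defines exactly the function class of [1]. Let $R_P(\epsilon)$ be the minimax error over all $\eta$ in this class with $\mu\ge\epsilon$.

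Let $\mathcal A=\{\mathcal S_J:J\ne\emptyset\}$. For $A\in\mathcal A$, define

$$\tau(A)=\min\{\tau_J:J\ne\emptyset,\ \mathcal S_J=A\},\qquad n_A=\sum_{m:\ \mathcal S_m\supseteq A}n_m,$$

$$\phi_A(\mathbf x)=\big(\epsilon-\tau(A)-L\|\mathbf x-\mathbf x_0\|_A\big)_+,\qquad W(\epsilon)=\sum_{A\in\mathcal A}n_A\,\mathbb E\phi_A(X)^2.$$

Thus $\tau(A)$ is the least cost of writing the complement of $A$ as a union of missing blocks. Let $U_k$ be the open ball of radius $\epsilon/L$ around the $k$th block of $\mathbf x_0$, and put $q=q(\epsilon)=\max_kP_k(U_k)$. For fixed atomless laws $P_k$, we have $q\to0$ as $\epsilon/L\to0$.

**Theorem 3.** *In the MCAR product setting, suppose that $4Kq<1$ and that $\tau_m=0$ if pattern $m$ is complete. Then*

$$R_P(\epsilon)\le\exp\Big(-\frac{2W(\epsilon)}{1+2^K(\sqrt q+2\epsilon)}\Big),\tag{6}$$

$$R_P\big((1-4Kq)\epsilon\big)\ge\Lambda_\epsilon\Big((1+\sqrt{2q})^{2K}W(\epsilon)\Big).\tag{7}$$

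*The bound (6) is achieved by the classifier that predicts $1$ when*

$$\sum_{i=1}^n(2y_i-1)\sum_{A\in\mathcal A:\ A\subseteq\mathcal S_{m(i)}}\phi_A(\mathbf z_i)\ge0.\tag{8}$$

The rule (8) does not use $P$. To compare the two settings, define the critical margins

$$\epsilon^*=\inf\{\epsilon:R(\epsilon)\le\delta\},\qquad\epsilon_P^*=\inf\{\epsilon:R_P(\epsilon)\le\delta\}.$$

Let $\epsilon_V$ and $\epsilon_W$ be the positive roots of $V(\epsilon)=\frac12\log(1/\delta)$ and $W(\epsilon)=\frac12\log(1/\delta)$.

**Corollary 1.** *Consider any sequence of problems with $K$ fixed and $\delta\to0$.*

*(a) If $\epsilon_V\to0$ and B3 holds at $\epsilon_V$, then $\epsilon^*/\epsilon_V\to1$. Chained INN with $t^2=\frac12\log(2/\delta)$ attains this margin asymptotically.*

*(b) In the setting of Theorem 3, if $\epsilon_W\to0$ and $q(2\epsilon_W)\to0$, then $\epsilon_P^*/\epsilon_W\to1$. With the $Q_m$ equal to the marginals of $P$,*

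$$\epsilon_P^*\le\epsilon^*\le(2+o(1))\,\epsilon_P^*.$$

## 4 Examples and rates of convergence

In this section, $\Omega=[0,1]^p$, $L=1$, and each $Q_m$ has a Lebesgue density bounded below by $c_0\in(0,1]$.

Suppose that $A\in\mathcal A$, $A\subseteq\mathcal S_m$ and $\tau(A)\le\epsilon/8$. By (1), $b_m(\mathbf z)\le\epsilon/2$ whenever $\|\mathbf z-\mathbf x_0\|_A\le\epsilon/4$. This set has $Q_m$-measure at least $c_0(\epsilon/(4\sqrt p))^{|A|}$. Hence, with $c_1=c_0(4\sqrt p)^{-p}/4$,

$$V(\epsilon)\ge c_1n_A\epsilon^{2+|A|}\quad\text{whenever }\tau(A)\le\epsilon/8.\tag{9}$$

The relevant dimension is thus that of an intersection of patterns. Rules based on the original distance cannot exploit this.

**Proposition 3.** *Let $X$ be uniform, let the data be MCAR with the first feature always observed, and let $\mathbf x_0$ be the center of the cube. The function $\eta(\mathbf x)=\frac12-\epsilon+|x_1-\frac12|$ satisfies B1 for all $\tau_m\ge0$. Consider any classifier $\mathcal I_{\{\sum_i\omega_iy_i\ge1/2\}}$ whose weights are nonnegative, sum to one, and depend only on $\boldsymbol\Gamma$ and the distances $\|\mathbf z_i-\mathbf x_0\|_{\mathcal S_{m(i)}}$, $1\le i\le n$. Its probability of disagreeing with $\Phi^*(\mathbf x_0)$ is at least*

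$$\Lambda_\epsilon\Big((2p)^p\sum_mn_m\epsilon^{2+|\mathcal S_m|}\Big).$$

This covers INN with every choice of its tuning parameters, including choices made on an independent validation set.

**Example 1.** Take three modalities of dimensions $p_1$ and $p_2=p_3$. The first pattern contains modalities 1 and 2, and the second contains modalities 1 and 3. Let $\tau_1+\tau_2\le\epsilon/8$ and $\epsilon,\delta\le1/4$. By Proposition 3, INN needs

$$n\ge c\,\epsilon^{-(2+p_1+p_2)}\log(1/\delta)$$

samples to guarantee error at most $\delta$. By (3) and (9), $n\ge C\epsilon^{-(2+p_1)}\log(1/\delta)$ samples suffice for chained INN. The positive constants $c$ and $C$ depend only on $p$ and $c_0$.

**Example 2.** The factor two in Corollary 1 is attained. Let $X$ be uniform on $[0,1]^2$, let $\mathbf x_0$ be the center, and let $\delta=1/n$. Take $n-1$ complete samples with $\tau_1=0$, and one sample that has only the first feature, with $\tau_2=n^{-0.3}$. For $\epsilon$ of order $\tau_2$,

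$$W(\epsilon)=\tfrac23n(\epsilon-\tau_2)_+^3+o(1),\qquad V(\epsilon)=\tfrac23n(\epsilon-2\tau_2)_+^3+o(1),$$

because the remaining terms are $O(n\epsilon^4+\epsilon^2)$. Since $n\tau_2^3/\log n\to\infty$, we get $\epsilon_W\sim\tau_2$ and $\epsilon_V\sim2\tau_2$.

Finally, consider the excess risk $\mathcal E(\Phi)=\mathbb E\big[|2\eta(X)-1|\,\mathcal I_{\{\Phi(X)\ne\Phi^*(X)\}}\big]$ at an independent test point. Define

$$r=\min\Big\{1,\ \min_{A\in\mathcal A}\big(\tau(A)+n_A^{-1/(2+|A|)}\big)\Big\}.$$

**Theorem 4.** *Consider the models of this section that satisfy B1, B2 and the margin condition $\mathbb P(0<|\eta(X)-\frac12|\le s)\le C_0s^\alpha$ for all $s>0$, where $\alpha\ge0$.*

*(a) Chained INN with $t=1$ has $\mathcal E(\Phi_n)\le Cr^{1+\alpha}$ in each of these models.*

*(b) Suppose that $\alpha\le1$, $C_0\ge8p$, one modality is observed in all patterns, and $\tau_m=0$ if pattern $m$ is complete. Then every classifier has $\mathcal E(\Phi)\ge cr^{1+\alpha}$ in one of these models, with $X$ uniform and MCAR data.*

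*The constants $c,C>0$ depend only on $p,\alpha,c_0$ and $C_0$.*

## 5 Concluding remarks

We have determined the exact worst-case probability of missing the Bayes label with a block-missing training set. It is governed by the quantity $V(\epsilon)$, and the threshold for error $\delta$ is asymptotically $\frac12\log(1/\delta)$. INN reaches this threshold once its distance is replaced by the chained distance.

As in [1], our guarantees assume that $L$ and the $\tau_m$, or upper bounds for them, are known. We do not determine the cost of estimating them. The exact error on feature spaces that are not products also remains open, as does the sharp constant for dependent modalities under MCAR.

## Appendix

We begin with a random-design form of known facts about weighted votes [16–18].

**Lemma 1.** *Let $a_1,\dots,a_M$ be Borel functions with $|a_m|\le\epsilon<1/2$, and let $v=\sum_mn_m\int a_m^2\,\mathrm dQ_m$. Let $\mathbb P_\pm$ be the law of the data when $g_m=\frac12\pm a_m$. Put $w_i=\operatorname{artanh}(2a_{m(i)}(\mathbf z_i))$, and let $\rho$ be the right side of (4) with these weights. Then:*

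*(i) every test of $\mathbb P_+$ against $\mathbb P_-$ has average error at least $\rho$;*

*(ii) the sign of $T=\sum_iw_i(2y_i-1)$, with fair tie-breaking, has error $\rho$ under each law;*

*(iii) $\Lambda_\epsilon(v)\le\rho\le\frac12e^{-2v}$.*

**Proof of Lemma 1:** Write $a_i=a_{m(i)}(\mathbf z_i)$ and $\xi_i=2y_i-1$. Take as reference the law under which the $\xi_i$ are independent uniform signs, independent of the features. The density of $\mathbb P_\pm$ is

$$\prod_i(1\pm2a_i\xi_i)=e^{\pm T}\Big/\prod_i\cosh w_i.$$

The least average error is half the integral of the smaller density, which is $\rho$. It is attained by the sign of $T$. Flipping all labels exchanges the two laws, so the two errors of this test are equal. This proves (i) and (ii).

Since $1/\cosh w_i=\sqrt{1-4a_i^2}\le1-2a_i^2$, independence gives $\rho\le\frac12e^{-2v}$. Also $w_i^2\le\sinh^2w_i\le4a_i^2/(1-4\epsilon^2)$, so

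$$\sigma^2:=\mathbb ET^2=\sum_i\mathbb Ew_i^2\le\frac{4v}{1-4\epsilon^2}.$$

Jensen's inequality and $\log\cosh w\le w^2/2$ give $\rho\ge\frac12\exp(-\sigma^2/2-\sigma)\ge\Lambda_\epsilon(v)$. ∎

**Proof of Proposition 1:** Let $u=\log(4/\delta)>\log4$ and $k=\lceil5u\rceil$. Let $Z$ be the number of distances that are at most $\epsilon$. It is a sum of independent indicators with mean $N(\epsilon)\ge10u>13$. By Chebyshev's inequality,

$$\mathbb P(Z<N(\epsilon)/2)\le4/N(\epsilon)<1/2.$$

So with probability at least $1/2$ we have $Z\ge k$, and then

$$\sum_{i<k}(\beta_{(k)}-\beta_{(i)})^2\le(k-1)\epsilon^2\le5u/4.$$

The expectation in (A3) is therefore at least $\frac12e^{-5u/8}>e^{-2u}=\delta^2/16$.

For the second claim, take $n\ge10u$ complete samples, $X\equiv\mathbf x_0$, $\tau_1=0$ and $\eta\equiv\frac12\pm\epsilon$. Then $N(\epsilon)=n$ for every $\epsilon$. By Lemma 1, any classifier errs in one of the two models with probability at least $\Lambda_\epsilon(n\epsilon^2)$. This tends to $1/2$ as $\epsilon\to0$. ∎

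**Proof of Proposition 2:** We first show that, for nonempty $J$ and all $\mathbf x,\mathbf x'\in\Omega$,

$$|\eta(\mathbf x)-\eta(\mathbf x')|\le2\tau_J+L\|\mathbf x-\mathbf x'\|_{\mathcal S_J}.\tag{10}$$

For $J=\{j\}$, compare both values with $g_j(\mathbf x_{\mathcal S_j})$ and use B1. Suppose that (10) holds for $J$, and let $j\notin J$. Let $\mathbf x''$ agree with $\mathbf x$ on $\mathcal S_j$ and with $\mathbf x'$ elsewhere. It lies in $\Omega$, because $\Omega$ is a product. Then $|\eta(\mathbf x)-\eta(\mathbf x'')|\le2\tau_j$ and $\|\mathbf x''-\mathbf x'\|_{\mathcal S_J}=\|\mathbf x-\mathbf x'\|_{\mathcal S_J\cap\mathcal S_j}$. This gives (10) for $J\cup\{j\}$.

Now fix a set $J$ that is admissible in (1).

Suppose that $m\notin J$. Since $\mathcal S_J\subseteq\mathcal S_m$, (10) bounds $|\eta(\mathbf x)-\eta(\mathbf x_0)|$ by $2\tau_J+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_J}$ for every $\mathbf x$ with $\mathbf x_{\mathcal S_m}=\mathbf z$. By B2, the same bound holds for $|g_m(\mathbf z)-\eta(\mathbf x_0)|$.

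If $J=\{m\}$, the required bound is B1.

In the remaining case, $m\in J$ and $J\setminus\{m\}$ is nonempty. Let $\mathbf z^\circ$ be the completion of $\mathbf z$ by the coordinates of $\mathbf x_0$. Then $|g_m(\mathbf z)-\eta(\mathbf z^\circ)|\le\tau_m$, and (10) for $J\setminus\{m\}$ gives

$$|\eta(\mathbf z^\circ)-\eta(\mathbf x_0)|\le2\tau_J-2\tau_m+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_J}.$$

Adding the two bounds completes the proof. ∎

**Proof of Theorem 1:** By B1 or Proposition 2, $|g_{m(i)}(\mathbf z_i)-\eta(\mathbf x_0)|\le d_i$. Write $v=V_d(\epsilon)$.

The variables $Z_i=(\epsilon-d_i)_+^2$ are independent, lie in $[0,\epsilon^2]$ and have total mean $v$. Moreover, $\lambda>\epsilon$ if and only if $\sum_iZ_i<t^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Markov's inequality gives, for $s\ge0$,

$$\mathbb P(\lambda>\epsilon)\le\exp\big(-s(v-t^2)+s^2\epsilon^2v/2\big).$$

The choice $s=(v-t^2)/(\epsilon^2v)$ yields the second term of (2).

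Now condition on features for which $\lambda\le\epsilon$. Suppose that $\eta(\mathbf x_0)=\frac12+\mu$; the other case is symmetric. Put $u_i=(\lambda-d_i)_+$, so that $\sum_iu_i^2=t^2$. If $u_i>0$, then $\mu\ge\epsilon\ge\lambda$ gives

$$g_{m(i)}(\mathbf z_i)-\tfrac12\ge\mu-d_i\ge\frac\mu\lambda(\lambda-d_i)\ge\frac\mu\epsilon u_i.$$

Thus $\sum_iu_i(y_i-\frac12)$ has conditional mean at least $t^2\mu/\epsilon$. By Hoeffding's inequality, it is nonpositive with conditional probability at most $\exp(-2t^2\mu^2/\epsilon^2)$. This proves (2).

Under (3), we have $\sqrt v\ge e^\epsilon t$. Hence $(v-t^2)/\sqrt v\ge(e^\epsilon-e^{-\epsilon})t\ge2\epsilon t$, and each term of (2) is at most $e^{-2t^2}=\delta/2$. ∎

**Proof of Theorem 2:** Put $a_m=(\epsilon-b_m)_+$, and let $\mathbb P_\pm$ and $\rho$ be as in Lemma 1. It suffices to show that the stated classifier has worst-case error at most $\rho$, and that both laws $\mathbb P_\pm$ arise from admissible models.

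*Step 1: the upper bound.* Consider a model with $\eta(\mathbf x_0)\ge\frac12+\epsilon$. By Proposition 2, $g_m\ge\frac12+a_m$ wherever $a_m>0$. Samples with $a_m=0$ have weight zero. Given the features, the chance of predicting $0$ is nonincreasing in each label. So the error is at most its value under $\mathbb P_+$, which is $\rho$. The case $\eta(\mathbf x_0)\le\frac12-\epsilon$ is symmetric.

*Step 2: the regression functions.* Define

$$D(\mathbf x)=\min_{J\subseteq[M]}\big\{2\tau_J+L\|\mathbf x-\mathbf x_0\|_{\mathcal S_J}\big\},\qquad F=(\epsilon-D)_+,$$

where $J=\emptyset$ is allowed. Then $F$ is $L$-Lipschitz and $F(\mathbf x_0)=\epsilon$. We claim that

$$|b_m(\mathbf z)-D(\mathbf x)|\le\tau_m+L\|\mathbf z-\mathbf x\|_{\mathcal S_m}.\tag{11}$$

If $J$ attains $D(\mathbf x)$, then using $J\cup\{m\}$ in (1) gives

$$b_m(\mathbf z)\le2\tau_J+\tau_m+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_J\cap\mathcal S_m}\le D(\mathbf x)+\tau_m+L\|\mathbf z-\mathbf x\|_{\mathcal S_m}.$$

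If $J$ attains $b_m(\mathbf z)$, then $\mathcal S_J\subseteq\mathcal S_m$, and

$$D(\mathbf x)\le2\tau_J+L\|\mathbf x-\mathbf x_0\|_{\mathcal S_J}\le b_m(\mathbf z)+\tau_m+L\|\mathbf z-\mathbf x\|_{\mathcal S_m}.$$

This proves (11). Since $s\mapsto(\epsilon-s)_+$ is 1-Lipschitz, the functions $\eta^\pm=\frac12\pm F$ and $g_m^\pm=\frac12\pm a_m$ satisfy B1.

*Step 3: two completions.* Fix one point in each $\Omega_k$ as in B3. Let $\mathbf z^\bullet$ be the completion of $\mathbf z$ by these points, and let $\mathbf z^\circ$ be its completion by the coordinates of $\mathbf x_0$. We claim that

$$F(\mathbf z^\bullet)\le a_m(\mathbf z)\le F(\mathbf z^\circ).\tag{12}$$

For the right inequality, let $J$ attain $b_m(\mathbf z)$, and put $J'=J\setminus\{m\}$. Then $\mathcal S_{J'}\cap\mathcal S_m=\mathcal S_J$, so

$$D(\mathbf z^\circ)\le2\tau_{J'}+L\|\mathbf z-\mathbf x_0\|_{\mathcal S_J}\le b_m(\mathbf z).$$

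For the left inequality, consider the term of $D(\mathbf z^\bullet)$ indexed by $J$.

- If $\mathcal S_J\not\subseteq\mathcal S_m$, then $\mathcal S_J$ contains a whole missing modality, and the term is at least $\epsilon$.
- If $\mathcal S_J\subseteq\mathcal S_m$ and $J\ne\emptyset$, the term is at least $b_m(\mathbf z)$.
- If $\mathcal S_J\subseteq\mathcal S_m$ and $J=\emptyset$, then pattern $m$ is complete and $\tau_m=0$. The term equals $\beta_m(\mathbf z)\ge b_m(\mathbf z)$.

Hence $D(\mathbf z^\bullet)\ge\min\{\epsilon,b_m(\mathbf z)\}$, which proves (12).

*Step 4: the models.* By (12), there is a Borel function $\theta_m$ with values in $[0,1]$ such that

$$a_m(\mathbf z)=\theta_m(\mathbf z)F(\mathbf z^\circ)+(1-\theta_m(\mathbf z))F(\mathbf z^\bullet).$$

Draw a pattern $m$ with any prescribed positive probabilities, and draw $\mathbf z$ from $Q_m$. Set $X=\mathbf z^\circ$ with probability $\theta_m(\mathbf z)$, and $X=\mathbf z^\bullet$ otherwise. Given $X$ and the pattern, let $y=1$ with probability $\eta^\pm(X)$.

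These two models have the prescribed laws $Q_m$ and the regression functions $\eta^\pm$ and $g_m^\pm$. They satisfy B1 by Step 2 and B2 by (12), and $\eta^\pm(\mathbf x_0)=\frac12\pm\epsilon$. Their data laws given $\boldsymbol\Gamma$ are $\mathbb P_\pm$. Lemma 1 now gives $R(\epsilon)\ge\rho$, and hence (4) and (5). ∎

**Proof of Theorem 3:** Let $E_A$ denote integration of the modalities outside $A$ with respect to $P$. By independence, $E_AE_B=E_{A\cap B}$. Write $\|\cdot\|_P$ for the norm of $L^2(P)$. Sums and maxima over $A\subseteq\mathcal S_m$ are restricted to $A\in\mathcal A$.

*Step 1: bias.* By B1, $\|E_{\mathcal S_j}\eta-\eta\|_\infty\le\tau_j$. Applying $E_B$ gives

$$\|E_{B\cap\mathcal S_j}\eta-E_B\eta\|_\infty\le\tau_j$$

for every union $B$ of modalities. Let $J$ attain $\tau(A)$, and fix $j\in J$. Intersecting $\mathcal S_j$ with the other patterns of $J$ one at a time gives $\|E_A\eta-E_{\mathcal S_j}\eta\|_\infty\le\tau(A)-\tau_j$. Now apply B1 for pattern $j$ to $\mathbf x_0$ and to the point that agrees with $\mathbf x$ on $A$ and with $\mathbf x_0$ elsewhere. This gives

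$$|E_A\eta(\mathbf x)-\eta(\mathbf x_0)|\le\tau(A)+L\|\mathbf x-\mathbf x_0\|_A.\tag{13}$$

*Step 2: the upper bound.* Let $A\ne B$ be in $\mathcal A$. Some modality $k$ belongs to only one of them, say $A$. The function $\phi_A$ vanishes unless the $k$th block lies in $U_k$, and this event is independent of $\phi_B(X)$. By the Cauchy–Schwarz inequality, $\mathbb E\phi_A\phi_B\le\sqrt q\,\|\phi_A\|_P\|\phi_B\|_P$. Since $|\mathcal A|\le2^K$,

$$\Big\|\sum_{A\subseteq\mathcal S_m}\phi_A\Big\|_P^2\le(1+2^K\sqrt q)\sum_{A\subseteq\mathcal S_m}\|\phi_A\|_P^2.\tag{14}$$

Let $T$ be the statistic in (8), and write $W=W(\epsilon)$. We may assume $W>0$. Suppose that $\eta(\mathbf x_0)\ge\frac12+\epsilon$; the other case is symmetric. By MCAR and (13),

$$\mathbb ET=2\sum_An_A\,\mathbb E\big[\phi_A\,(E_A\eta-\tfrac12)\big]\ge2W.$$

By (14), $\operatorname{Var}T\le(1+2^K\sqrt q)W$. Each centered summand is at most $2^{K+1}\epsilon$ in absolute value. Bernstein's inequality gives

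$$\mathbb P(T\le0)\le\exp\Big(-\frac{(2W)^2}{2(1+2^K\sqrt q)W+\frac23\cdot2^{K+1}\epsilon\cdot2W}\Big),$$

which implies (6).

*Step 3: a starting function for the lower bound.* Let

$$G(\mathbf x)=\max_{J\subseteq[M]}\big(\epsilon-\tau_J-L\|\mathbf x-\mathbf x_0\|_{\mathcal S_J}\big)_+.$$

Then $0\le G\le\epsilon=G(\mathbf x_0)$. Replacing a maximizing set $J$ at one point by $J\cup\{m\}$ at the other shows that

$$|G(\mathbf x)-G(\mathbf x')|\le\tau_m+L\|\mathbf x-\mathbf x'\|_{\mathcal S_m}\quad\text{for all } m.\tag{15}$$

Suppose that each block $k$ missing from pattern $m$ lies outside $U_k$. Then all terms with $\mathcal S_J\not\subseteq\mathcal S_m$ vanish, and $G$ equals

$$G_m=\max_{A\subseteq\mathcal S_m}\phi_A.$$

For a complete pattern this uses $\tau_m=0$, which makes the terms $J=\emptyset$ and $J=\{m\}$ equal.

*Step 4: correcting the marginals.* The marginal $E_{\mathcal S_m}G$ can be nonzero even when $G_m\equiv0$, and a large $n_m$ would detect it. We correct all marginals at once with a product of commuting operators. Such products also underlie the anchored and ANOVA decompositions [19].

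Put $q_k=P_k(U_k)\le q<1/4$. Let $h_k=-1$ on $U_k$ and $h_k=q_k/(1-q_k)$ elsewhere. Then

$$\int|h_k|\,\mathrm dP_k\le2q,\qquad\int h_k^2\,\mathrm dP_k\le2q,\qquad(1+h_k)P_k=P_k(\,\cdot\mid U_k^c).$$

Let $H_k$ integrate the $k$th block against the signed measure $h_kP_k$. It has norm at most $2q$ on bounded functions, and at most $\sqrt{2q}$ on $L^2(P)$. Operators acting on different blocks commute. Define

$$\kappa=(1+2q)^K,\qquad f=\kappa^{-1}\prod_{k=1}^K(\mathrm{Id}+H_k)\,G.$$

Expanding the product gives $|f|\le\epsilon$ and

$$f(\mathbf x_0)\ge\frac{\epsilon-(\kappa-1)\epsilon}\kappa\ge(1-4Kq)\epsilon,$$

where we used $\kappa^{-1}\ge1-2Kq$.

Replacing the same blocks of $\mathbf x$ and $\mathbf x'$ by common values does not increase the right side of (15). The same expansion therefore shows that $f$ satisfies (15). Integrating out the missing blocks of $\mathbf x$ shows that $\eta^\pm=\frac12\pm f$ satisfy B1.

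Applying $\mathrm{Id}+H_k$ and then integrating block $k$ against $P_k$ is the same as integrating that block against $P_k(\,\cdot\mid U_k^c)$. By Step 3,

$$E_{\mathcal S_m}f=\kappa^{-1}\prod_{k\text{ observed in pattern }m}(\mathrm{Id}+H_k)\,G_m.$$

Since $G_m^2\le\sum_{A\subseteq\mathcal S_m}\phi_A^2$, we obtain

$$\sum_mn_m\|E_{\mathcal S_m}f\|_P^2\le(1+\sqrt{2q})^{2K}W(\epsilon).$$

Lemma 1 with $a_m=E_{\mathcal S_m}f$ proves (7). ∎

**Proof of Corollary 1:** The functions $V$ and $W$ are continuous on $[0,\infty)$, vanish at zero and are unbounded. For $c\ge1$ and $s\ge0$, we have $(c\epsilon-s)_+\ge c(\epsilon-s)_+$. Hence

$$V(c\epsilon)\ge c^2V(\epsilon),\qquad W(c\epsilon)\ge c^2W(\epsilon),$$

and the roots $\epsilon_V$ and $\epsilon_W$ exist and are unique.

Fix $c\in(1,2)$. Condition (3) eventually holds at $c\epsilon_V$, while (5) gives $R(\epsilon_V/c)\ge\delta^{c^{-2}+o(1)}>\delta$. Since $R$ is nonincreasing, this proves (a). The same argument with (6) and (7) gives $\epsilon_P^*/\epsilon_W\to1$.

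The MCAR product models are among those that define $R$, so $\epsilon_P^*\le\epsilon^*$. For the other direction, (1) gives $b_m(\mathbf z)\le2\tau(A)+L\|\mathbf z-\mathbf x_0\|_A$ for each $A\in\mathcal A$ with $A\subseteq\mathcal S_m$. Hence $(2\epsilon-b_m)_+\ge2G_m$. By the Cauchy–Schwarz inequality,

$$\sum_{A\subseteq\mathcal S_m}\|\phi_A\|_P^2\le\|G_m\|_P\,\Big\|\sum_{A\subseteq\mathcal S_m}\phi_A\Big\|_P.$$

Together with (14), these bounds give

$$V(2\epsilon)\ge\frac{4W(\epsilon)}{1+2^K\sqrt q}.$$

So eventually $\epsilon_V\le2\epsilon_W$. Theorem 1 then gives $\epsilon^*\le(1+o(1))\epsilon_V\le(2+o(1))\epsilon_P^*$. ∎

**Proof of Proposition 3:** Assumption B1 holds because $\eta$ is a 1-Lipschitz function of a feature that is always observed.

Let $s_i=\|\mathbf z_i-\mathbf x_0\|_{\mathcal S_{m(i)}}$. Given $s_i$, the coordinates of $\mathbf z_i$ are exchangeable. The $\ell_1$-norm dominates the Euclidean norm, so $\mathbb E(|z_{i1}-\frac12|\mid s_i)\ge s_i/p$. Given all the $s_i$, the labels are therefore independent, with

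$$\mathbb P(y_i=1\mid s_i)\ge\tfrac12-a_i,\qquad a_i=(\epsilon-s_i/p)_+.$$

Let $\mathbb P_\pm$ and $\rho$ be as in Lemma 1 for these $a_i$. The classifier $\Phi$ is nondecreasing in the labels, and $\Phi^*(\mathbf x_0)=0$. So its error is at least $\mathbb P_-(\Phi=1)$.

Flipping all labels shows that $\mathbb P_+(\Phi=0)\le\mathbb P_-(\Phi=1)$, and hence $\mathbb P_-(\Phi=1)\ge\rho$. Finally, $\mathbb Ea_i^2\le\epsilon^2(2p\epsilon)^{|\mathcal S_{m(i)}|}$, and Lemma 1(iii) completes the proof. ∎

**Proof of Theorem 4:** We use the peeling and hypercube arguments of Audibert and Tsybakov [20].

*(a)* Take $\epsilon=C_1r$, where $C_1\ge8$ and $c_1C_1^2\ge3$. The claim is trivial if $\epsilon\ge1/2$. Otherwise, let $A$ attain the minimum in $r$. Then $\tau(A)\le\epsilon/8$ and $n_Ar^{2+|A|}\ge1$, so (9) gives $V(\epsilon)\ge3$ at every test point.

With $t=1$, the second term of (2) is at most $e^{-1/(2\epsilon^2)}\le e^{-2\mu^2/\epsilon^2}$. The error at a point with margin $\mu\ge\epsilon$ is thus at most $2e^{-2\mu^2/\epsilon^2}$. Summing over the sets $\{j\epsilon<|\eta-\frac12|\le(j+1)\epsilon\}$ gives

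$$\mathcal E(\Phi_n)\le2C_0\epsilon^{1+\alpha}\Big(1+2\sum_{j\ge1}(j+1)^{1+\alpha}e^{-2j^2}\Big).$$

*(b)* Let $J=\{j:\tau_j<r/(2M)\}$, $A=\mathcal S_J$ and $s=|A|\ge1$. Let $n_A$ be the number of samples whose pattern contains $A$. If $J\ne\emptyset$, then $\tau(A)<r/2$, and the definition of $r$ gives $n_A\le(2/r)^{2+s}$. If $J=\emptyset$, then no pattern is complete and $n_A=0$. Put $h=1/\lceil2M/r\rceil$. Then

$$\frac r{3M}\le h\le\frac r{2M},\qquad n_Ah^{2+s}\le1.$$

Divide $[0,1]^s$ into cubes of side $h$. Select $\nu=\lceil h^{\alpha-s}\rceil\le2h^{\alpha-s}$ of them, with centers $\mathbf c_1,\dots,\mathbf c_\nu$. On $[-\frac12,\frac12]^s$, define

$$\psi(\mathbf u)=\Big(\prod_j\operatorname{sgn}u_j\Big)\min_j\min\big(|u_j|,\tfrac12-|u_j|\big),$$

and set $\psi=0$ elsewhere. For $\boldsymbol\sigma\in\{-1,1\}^\nu$, let

$$\eta_{\boldsymbol\sigma}(\mathbf x)=\frac12+\sum_{l=1}^\nu\sigma_l\,h\,\psi\Big(\frac{\mathbf x_A-\mathbf c_l}h\Big).$$

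Take $X$ uniform and the data MCAR. On each subcube of side $h/2$, the function $\eta_{\boldsymbol\sigma}-\frac12$ is either zero or plus or minus the distance to the boundary. Hence $\eta_{\boldsymbol\sigma}$ is 1-Lipschitz and $|\eta_{\boldsymbol\sigma}-\frac12|\le h/4$.

If $\mathcal S_m\supseteq A$, then $g_m=\eta_{\boldsymbol\sigma}$ and B1 holds. Otherwise $g_m\equiv\frac12$, because $\psi$ is odd in each coordinate. In that case $m\notin J$, so $\tau_m\ge h$ and B1 holds again. Assumption B2 is automatic. The margin condition holds because, for $u>0$,

$$\mathbb P\big(0<|\eta_{\boldsymbol\sigma}(X)-\tfrac12|\le u\big)\le2h^\alpha\min(1,4su/h)\le8p\,u^\alpha.$$

Now draw $\boldsymbol\sigma$ uniformly. Fix a test point in cube $l$ at which $\eta_{\boldsymbol\sigma}\ne\frac12$, and condition on the signs other than $\sigma_l$. Predicting its Bayes label amounts to testing $\sigma_l=1$ against $\sigma_l=-1$.

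Apply Lemma 1 with $a_m(\mathbf z)=h\psi((\mathbf z_A-\mathbf c_l)/h)$ if $\mathcal S_m\supseteq A$, and $a_m=0$ otherwise. Here $|a_m|\le1/4$ and $v\le n_Ah^{2+s}\le1$. The actual data can be generated from the data in that lemma by redrawing the labels that fall in the other cubes, and this does not use $\sigma_l$. So the average error is at least $\Lambda_{1/4}(1)$.

Integrating over the test point, the average excess risk is at least

$$2\Lambda_{1/4}(1)\,\nu h^{s+1}\int|\psi|\ \ge\ c'h^{1+\alpha}\ \ge\ c\,r^{1+\alpha},$$

where the last step uses $h\ge r/(3M)$ and $M\le2^p$. ∎
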